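# CONVERGENCE OF THE SAEM ALGORITHM BEYOND EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The Stochastic Approximation EM (SAEM) algorithm is defined for any incomplete data model, but its convergence theory has been confined to curved exponential families. This restriction is removed here. Along trajectories whose parameters stay in a compact set, almost sure convergence to the fixed points of EM is proved for complete log-likelihoods that are only Hölder continuous in the parameter. The maximization step may be discontinuous and may have several solutions. Under an exponential moment condition, the admissible step sizes are characterized exactly. With first moments only, convergence holds in probability. Finally, for analytic likelihoods and slowly decreasing step sizes, every limit point is shown to be a local maximum, even when the stationary points are degenerate or not isolated, and with no lower bound on the simulation noise.

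**Keywords:** Incomplete data; EM algorithm; Stochastic approximation; Non-exponential models; Likelihood ratio martingale; Degenerate saddle points.

**AMS-classification:** Primary 62L20, 62F10; Secondary 65C05.

## 1. Introduction

The EM algorithm (Dempster et al. (1977), Wu (1983)) increases a likelihood by repeatedly maximizing the conditional expectation of a complete data log-likelihood. When this expectation is unavailable, the SAEM algorithm of Delyon, Lavielle and Moulines (1999), hereafter DLM, maximizes a running average of simulated log-likelihoods instead. Their main result (Theorem 5) is that the iterates approach the stationary points of the likelihood. It assumes a curved exponential family, a smooth maximization step, a finite simulation variance, square summable step sizes, and averaged sufficient statistics that stay in a compact set.

The theory has since been extended to Markov chain simulation (Kuhn and Lavielle (2004)), to such simulation with unbounded missing data (Allassonnière et al. (2010)), and to biased simulation and non-asymptotic bounds (Dieuleveut et al. (2023), Gruffaz et al. (2024)). These analyses all treat SAEM as a Robbins–Monro recursion on a sufficient statistic, and so retain the exponential family. That assumption already fails for simple nonlinear mixed effects models. One remedy is to change the model (Kuhn and Lavielle (2005)), which creates an error quantified by Debavelaere and Allassonnière (2021). Another is to use a gradient method, as in Baey et al. (2023), who point out the absence of a guarantee for SAEM outside exponential families. To our knowledge, none has been given since.

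We provide such a guarantee for the original algorithm. Theorem 1 contains the parameter convergence in DLM's Theorem 5. It needs no sufficient statistic, no differentiability, no concavity and no continuity of the maximization step. For the usual steps $k^{-\alpha}$, $1/2<\alpha\le1$, it needs no condition of Sard type either. Theorem 2 shows that its step size condition for light tails is necessary, and Theorem 3 treats heavy tails. Theorem 4 excludes every limit point that is not a local maximum. Theorem 5 is a version for Markov chain simulation.

The proofs follow the maximal value of the averaged log-likelihood, normalized like the free energy of Neal and Hinton (1998). Following the optimal value of an averaged surrogate is an idea from stochastic majorization-minimization (Mairal (2013)). There, the samples are i.i.d. and each strongly convex surrogate bounds its own sampled loss. Here the sampling law moves with the iterate, and the simulated functions need not be concave or lie below the log-likelihood. Their excess over it is controlled by a likelihood ratio martingale and a covering argument, in the manner of Wong and Shen (1995).

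## 2. The EM and the SAEM algorithms for general models

Let $\mu$ be a $\sigma$-finite measure and $\Theta$ a locally compact subset of $\mathbb R^p$, for instance an open or a closed set. The complete likelihoods $f(\cdot;\theta)$, $\theta\in\Theta$, are positive and integrable. Put
$$l(\theta)=\log\int f(z;\theta)\,\mu(dz),\qquad p(z;\theta)=f(z;\theta)e^{-l(\theta)},$$
and write $E_\theta$ for expectation under the posterior density $p(\cdot;\theta)$. The letter $C$ denotes finite positive constants that may change from line to line.

- **(H1)** For each compact $K\subset\Theta$ there are $\kappa\in(0,1]$ and a finite measurable function $B\ge0$ such that
$$|\log f(z;\theta)-\log f(z;\theta')|\le B(z)|\theta-\theta'|^\kappa\quad(\theta,\theta'\in K),$$
and $\sup_{\theta\in K}E_\theta[B\,\mathbb I(B>A)]\to0$ as $A\to\infty$.

Let $b=\sup_K E_\theta B$. Jensen's inequality gives $|l(\theta)-l(\theta')|\le b|\theta-\theta'|^\kappa$ on $K$. After replacing $B$ by $C(1+B)$, and $b$ accordingly, we may therefore also assume that $B\ge1$ and
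$$|\log p(z;\theta)-\log p(z;\theta')|\le B(z)\min(1,|\theta-\theta'|^\kappa)\quad(\theta,\theta'\in K).\tag{1}$$

Define
$$D(\theta',\theta)=E_{\theta'}\log\frac{p(Z;\theta')}{p(Z;\theta)},\qquad F(\theta|\theta')=E_{\theta'}\log\frac{f(Z;\theta)}{p(Z;\theta')}=l(\theta)-D(\theta',\theta).$$
An EM iteration from $\theta'$ maximizes $F(\cdot|\theta')$. The set of fixed points of EM is
$$\mathcal L=\{\theta^\star:\ F(\theta|\theta^\star)\le l(\theta^\star)\ \text{ for all }\theta\in\Theta\}.$$
The function $F(\cdot|\theta^\star)$ lies below $l$ and touches it at $\theta^\star$. So if $\theta^\star\in\mathcal L$ is interior to $\Theta$ and both functions are differentiable there, then $\nabla l(\theta^\star)=0$.

- **(H2)** If $\theta^\star\in\mathcal L$ and $\theta$ maximizes $F(\cdot|\theta^\star)$, then $l(\theta)=l(\theta^\star)$.

This says that EM cannot improve on one of its fixed points by breaking a tie. For such a $\theta$ we have $D(\theta^\star,\theta)=0$. Hence $F(\cdot|\theta)=F(\cdot|\theta^\star)$ and $\theta\in\mathcal L$.

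**Lemma 1.** *Under (H1), $l$ and $D$ are continuous and $\mathcal L$ is closed in $\Theta$. For each compact $K$ and $\varepsilon>0$ there is $C_\varepsilon$ such that*
$$|F(\theta|\theta')-F(\theta|\theta'')|\le\varepsilon+C_\varepsilon D(\theta',\theta'')\quad(\theta,\theta',\theta''\in K).\tag{2}$$

**Proof of Lemma 1:** By (1) and Scheffé's lemma, $\theta\mapsto p(\cdot;\theta)$ is continuous in $L^1(\mu)$. The contribution of $\{B\le A\}$ to $D$ is thus continuous on $K^2$. The rest is uniformly small for large $A$. This proves continuity, and closedness follows.

The left side of (2) is continuous and vanishes when $D(\theta',\theta'')=0$. On the compact set where it is at least $\varepsilon$, the quantity $D(\theta',\theta'')$ is therefore bounded away from zero. ■

Throughout, the step sizes are deterministic, with $0<\gamma_k\le1$ and $\sum\gamma_k=\infty$. The SAEM algorithm starts from a point $\theta_0$ and a continuous function $\hat Q_0$, and is adapted to a filtration $\{\mathcal F_k\}$. Iteration $k$ is as follows.

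- *Simulation:* given $\mathcal F_{k-1}$, draw $Z_k$ from $p(\cdot;\theta_{k-1})$.
- *Stochastic approximation:* set $\hat Q_k=(1-\gamma_k)\hat Q_{k-1}+\gamma_k\log f(Z_k;\cdot)$.
- *Maximization:* choose a maximizer $\theta_k$ of $\hat Q_k$ over $\Theta$.

We suppose that the maximum is attained. Any measurable choice of maximizer is allowed.

Let $\Omega_K=\{\theta_k\in K\text{ for all }k\}$, and let $\Omega_b$ be the union of these events over compact $K\subset\Theta$. There is a countable family of compact subsets of $\Theta$ such that every compact subset lies in one of them. Almost sure statements therefore need only be proved for one $K$ at a time. If $\Theta$ is compact, $\Omega_b$ is the sure event.

## 3. General results on averaged minorizing functions

The results of this section are pathwise and do not use the law of the $Z_k$. We assume (H1) and $\gamma_k\to0$, and we fix a trajectory contained in a compact set $K$.

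Starting from $G_0=\hat Q_0$ and $\nu_0=\delta_{\theta_0}$, define
$$G_n=(1-\gamma_n)G_{n-1}+\gamma_n\log\frac{f(Z_n;\cdot)}{p(Z_n;\theta_{n-1})},\qquad \nu_n=(1-\gamma_n)\nu_{n-1}+\gamma_n\delta_{\theta_{n-1}}.\tag{3}$$
Iteration $j$ has weight $w_{n,j}=\gamma_j\prod_{i=j+1}^n(1-\gamma_i)$ in these averages. Since $G_n-\hat Q_n$ does not depend on $\theta$, the point $\theta_n$ maximizes $G_n$. Put
$$\bar G_n=\int F(\cdot|\theta')\,\nu_n(d\theta'),\qquad M_n=G_n(\theta_n),$$
$$s_n=l(\theta_n)-M_n,\qquad d_n=\int D(\theta',\theta_n)\,\nu_n(d\theta').$$
For a compact $K'\supset K$, define the one-sided and two-sided errors
$$r_n(K')=\sup_{K'}(G_n-l)^+,\qquad \Delta_n(K')=\sup_{K'}|G_n-\bar G_n|.$$
We have $r_n\le\Delta_n$, because $\bar G_n\le l$.

At the point $\theta_{n-1}$, the logarithm in (3) equals $l(\theta_{n-1})$, whatever the value of $Z_n$. Also $d_n=l(\theta_n)-\bar G_n(\theta_n)$. Hence, for $n\ge1$,
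$$M_{n+1}-M_n\ge\gamma_{n+1}s_n,\qquad s_n\ge-r_n,\qquad 0\le d_n\le s_n+\Delta_n.\tag{4}$$
Integrating (2) against $\nu_n$ gives
$$\sup_{K'}|F(\cdot|\theta_n)-\bar G_n|\le\varepsilon+C_\varepsilon d_n.\tag{5}$$

We divide time into blocks. Choose $k_0\ge1$ with $\gamma_j\le1/2$ for $j>k_0$. Let $k_i$ be the first $n$ for which $\prod_{j=k_{i-1}+1}^n(1-\gamma_j)\le1/2$. This product exceeds $1/4$, so the block $J_i=\{k_{i-1}+1,\dots,k_i\}$ satisfies
$$1/2\le\sum_{j\in J_i}\gamma_j\le2.$$
Let $\bar r_i$ and $\bar\Delta_i$ be the maxima of $r_n$ and $\Delta_n$ over $k_{i-1}\le n\le k_i$.

- **(SARD)** The set $l(\mathcal L)$ has empty interior.

**Proposition 1.** *The sequence $M_n$ has a finite limit in each of the following cases.*

*(a) $\sum_i\bar r_i(K)<\infty$.*

*(b) (SARD) holds and, for every compact $K'\supset K$ and every $\delta>0$, we have $\bar r_i\to0$ and*
$$\limsup_{m\to\infty}\ \sup_{m'\ge m}\ \sum_{i=m}^{m'}\bigl(4\bar r_i-\delta\,\mathbb I(\bar\Delta_i\le\delta)\bigr)\le0.\tag{6}$$

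*The conditions on the errors in (b) hold, in particular, if $\Delta_n(K')\to0$ for every $K'$.*

**Proof of Proposition 1:** By (4), $\min(M_1,\min_Kl)\le M_n\le\max_Kl+r_n$, so $M_n$ is bounded. In case (a), the sequence $M_n+\sum_{j<n}\gamma_{j+1}r_j$ is nondecreasing and the series converges, which gives the result.

In case (b) we use a level crossing argument, as in DLM's Theorem 2. Suppose $M_n$ does not converge. The set $l(\mathcal L\cap K)$ is compact with empty interior. So there are $c_1<c_2$, strictly between $\liminf M_n$ and $\limsup M_n$, such that $[c_1,c_2]$ misses this set.

By continuity and a finite covering, there are $\varepsilon>0$ and a compact $K'\supset K$ such that
$$\max_{K'}F(\cdot|\theta')>l(\theta')+2\varepsilon\quad\text{whenever }\theta'\in K,\ l(\theta')\in[c_1-\varepsilon,c_2+\varepsilon].$$
Take $\delta=\varepsilon/(2+2C_\varepsilon)$, with $C_\varepsilon$ and the errors relative to $K'$. We claim that
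$$M_n\in[c_1,c_2]\ \text{ and }\ \Delta_n\le\delta\quad\Longrightarrow\quad s_n\ge\delta.\tag{7}$$
Otherwise $|s_n|\le\delta$, so $l(\theta_n)\in[c_1-\varepsilon,c_2+\varepsilon]$. But (4) and (5) then give, on $K'$,
$$F(\cdot|\theta_n)\le M_n+\delta+\varepsilon+2C_\varepsilon\delta\le l(\theta_n)+2\varepsilon,$$
a contradiction.

There are arbitrarily large $k<n$ with $M_k>c_2$, $M_n<c_1$, and $M_j\in[c_1,c_2]$ for $k<j<n$. Let $\mathcal I$ be the interval, possibly empty, of indices $i$ with $k<k_{i-1}$ and $k_i\le n$. At most two other blocks meet $\{k+1,\dots,n\}$. By (4) and (7), as $k\to\infty$,
$$c_2-c_1\le-\sum_{j=k}^{n-1}\gamma_{j+1}s_j\le o(1)+\sum_{i\in\mathcal I}\Bigl(2\bar r_i-\frac\delta2\,\mathbb I(\bar\Delta_i\le\delta)\Bigr).$$
This contradicts (6). ■

**Proposition 2.** *Assume (H2) and $M_n\to c\in\mathbb R$. Consider a sequence of blocks $i\to\infty$ along which $\bar\Delta_i(K')\to0$ for every compact $K'\supset K$. Each subsequence has a further subsequence along which, for some $\theta^\star\in\mathcal L$ with $l(\theta^\star)=c$,*
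$$\max_{k_{i-1}\le n\le k_i}\ \sup_{K'}|G_n-F(\cdot|\theta^\star)|\to0\quad\text{for every }K'.\tag{8}$$
*Every limit point of the iterates in the given blocks belongs to $\mathcal L\cap\{l=c\}$.*

**Proof of Proposition 2:** Sums below run over $k_{i-1}\le j<k_i$. By (4),
$$0\le\sum\gamma_{j+1}d_j\le\sum\gamma_{j+1}\bigl(s_j+\bar\Delta_i(K)\bigr)\le M_{k_i}-M_{k_{i-1}}+2\bar\Delta_i(K)\to0.$$
All summands are nonnegative, so we can pick $j(i)$ in each block with $s_{j(i)}\to0$ and $d_{j(i)}\to0$. Pass to a subsequence along which $\theta_{j(i)}\to\theta^\star$. Then $l(\theta^\star)=c$, and (5) shows that $\bar G_{j(i)}\to F(\cdot|\theta^\star)$ uniformly on each $K'$.

Next, $\bar G_{j+1}-\bar G_j=\gamma_{j+1}(F(\cdot|\theta_j)-\bar G_j)$. By (5), the oscillation of $\bar G_j$ over the block is at most $2\varepsilon+C_\varepsilon\sum\gamma_{j+1}d_j$, uniformly on $K'$. Since $\varepsilon$ is arbitrary, (8) follows.

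As $G_n\le M_n$ everywhere, (8) gives $F(\cdot|\theta^\star)\le c$ on $\Theta$, that is, $\theta^\star\in\mathcal L$. Finally, let iterates from the given blocks converge to $\theta$, and apply (8) along their blocks. Then $F(\theta|\theta^\star)=\lim M_n=c$. By (H2), $l(\theta)=c$ and $\theta\in\mathcal L$. ■

## 4. Convergence of the SAEM algorithm

We use the following conditions on the tails and the step sizes.

- **(TAIL)** One of the following holds.
  1. For some $q>1$, $\sum\gamma_k^q<\infty$, and $\sup_KE_\theta B^q<\infty$ for each compact $K$.
  2. For each compact $K$ there is $\lambda>0$ with $\sup_KE_\theta e^{\lambda B}<\infty$, and
$$\sum_k e^{-\varepsilon/\gamma_k}<\infty\quad\text{for all }\varepsilon>0.\tag{9}$$
- **(FAST)** The steps are nonincreasing and $\sum\gamma_k^2\log(e/\gamma_k)<\infty$.
- **(SLOW)** For all $\varepsilon>0$, $\sum_k\exp\{-\varepsilon/(\gamma_k\log(e/\gamma_k))\}<\infty$.

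Each of them implies $\gamma_k\to0$. Conditions (9) and (SLOW) hold for $k^{-\alpha}$ with $0<\alpha\le1$, and for $(\log k)^{-\alpha}$ with $\alpha>1$.

**Lemma 2.** *Assume (H1) and $\gamma_k\to0$, and let $K$ be compact. On $\Omega_K$, the errors relative to $K$ satisfy:*

*(i) $\bar\Delta_i\to0$ in probability;*

*(ii) under (TAIL), $\bar\Delta_i\to0$ w.p. 1;*

*(iii) under (FAST), $\sum\bar r_i<\infty$ w.p. 1;*

*(iv) under (SLOW), w.p. 1, $\bar r_i\to0$ and (6) holds for all $\delta>0$.*

The proof is in Appendix A. We can now state the main result.

**Theorem 1.** *Assume (H1), (H2), (TAIL), and either (SARD) or (FAST). Then, w.p. 1 on $\Omega_b$, the sequence $l(\theta_k)$ converges and every limit point of $\{\theta_k\}$ belongs to $\mathcal L$. In particular, $\operatorname{dist}(\theta_k,\mathcal L)\to0$.*

**Proof of Theorem 1:** We have $\Omega_K\subset\Omega_{K'}$ for $K\subset K'$. By Lemma 2(ii), w.p. 1 on $\Omega_K$, $\Delta_n(K')\to0$ for all compact $K'\supset K$. Under (SARD), $M_n$ converges by Proposition 1(b). Under (FAST), it converges by Lemma 2(iii) and Proposition 1(a). Now apply Proposition 2 to the sequence of all blocks. ■

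**Remark 1.** The hypotheses of DLM's Theorem 5 imply ours, once null steps are deleted. In their setting, $\log f(z;\theta)=L(\tilde S(z);\theta)$ with $L(s;\theta)=-\psi(\theta)+\langle s,\phi(\theta)\rangle$ and $\psi,\phi$ of class $C^2$. The second moments of $\tilde S$ are locally bounded. So (H1) and (TAIL) hold with $B=C(1+|\tilde S|)$ and $q=2$.

They also assume a $C^1$ maximizer $\hat\theta(s)$ on an open set. Every maximizer $\theta$ of $L(s;\cdot)$ yields an affine minorant of the differentiable function $L(\cdot;\hat\theta(\cdot))$ that touches it at $s$. All these maximizers therefore share the same $\phi$ and $\psi$, which gives (H2).

It follows that, for $\theta^\star\in\mathcal L$, the point $s^\star=E_{\theta^\star}\tilde S$ is a zero of their mean field, and $l(\theta^\star)=l(\hat\theta(s^\star))$. By their Lemma 2 these values form a set with empty interior, which is (SARD). Their compactness assumption gives $P(\Omega_b)=1$. Finally, in their setting the points of $\mathcal L$ are stationary for $l$.

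**Remark 2.** For an example outside their setting, take the logistic mixed model. Here $\mu$ is standard Gaussian, $\theta=(\beta,A)$ is unconstrained, $y_i=\pm1$, and
$$f(z;\theta)=\prod_i\bigl(1+\exp\{-y_i(x_i^t\beta+u_i^tAz)\}\bigr)^{-1}.$$
Condition (H1) holds with $B=C(1+|z|)$, which has exponential moments because $f\le1$. By strict concavity of the log-logistic function, two maximizers of $F(\cdot|\theta^\star)$ have the same linear predictors, so (H2) holds. Sard's theorem gives (SARD). Theorem 1 thus applies to all steps satisfying (9).

### 4.1. Step-size selection

Condition (9) is a classical sufficient condition for finite dimensional recursions with sub-Gaussian noise (Kushner and Yin (1997), Benaïm (1999)). For SAEM it is exact, whether or not the steps are monotone.

**Theorem 2.** *Consider the models satisfying (H1), (H2), (SARD) and the exponential moment condition in (TAIL). The conclusion of Theorem 1 holds for all these models and all initializations if and only if (9) holds.*

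**Proof of Theorem 2:** Only necessity remains. Take
$$\Theta=[-\tfrac12,\tfrac12],\qquad \mu(dz)=\tfrac12e^{-|z|}dz,\qquad f(z;\theta)=e^{\theta z-2\theta^2}.$$
Then $E_\theta Z=2\theta/(1-\theta^2)$, and the EM map is $\theta\mapsto\theta/(2(1-\theta^2))$. Hence $\mathcal L=\{0\}$, and the hypotheses hold with $B=|z|+2$.

Start from $\hat Q_0(\theta)=-2\theta^2$. Then $\theta_k$ is the projection of $S_k/4$ on $\Theta$, where $S_k=(1-\gamma_k)S_{k-1}+\gamma_kZ_k$ and $S_0=0$. If $\theta_k\to0$, then $S_k\to0$, and so $\gamma_kZ_k\to0$.

Every posterior has Lebesgue density at least $\frac38e^{-3|z|/2}$. Thus
$$P(\gamma_kZ_k>2\varepsilon/3\mid\mathcal F_{k-1})\ge\tfrac14e^{-\varepsilon/\gamma_k}.$$
If (9) fails for some $\varepsilon$, these events occur infinitely often w.p. 1, by the conditional Borel–Cantelli lemma. Then $\theta_k$ does not tend to $0$. ■

### 4.2. Heavy tails

For general stochastic approximation with $q$ noise moments, almost sure convergence can fail for steps $k^{-\alpha}$ with $\alpha\le1/q$ (Nguyen et al. (2026)). In SAEM, by (4), only the one-sided error $r_n$ can make $M_n$ decrease, and this error has exponential tails under (H1) alone. Much of Theorem 1 therefore survives without (TAIL).

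**Theorem 3.** *Assume (H1) and (H2). Assume also either (FAST), or both (SARD) and (SLOW). Then there is a finite random variable $c$ such that, on $\Omega_b$,*
$$\liminf l(\theta_k)=c\ \text{ w.p. 1},\qquad |l(\theta_k)-c|+\operatorname{dist}(\theta_k,\mathcal L)\to0\ \text{ in probability}.$$
*If every point of $\mathcal L$ is a global maximizer of $l$, the latter convergence holds w.p. 1 on $\Omega_b$.*

**Proof of Theorem 3:** By Lemma 2(iii)–(iv) and Proposition 1, w.p. 1 on $\Omega_b$, $M_n$ has a limit $c$ and $r_n\to0$. By (4), $\liminf l(\theta_n)\ge c$.

By Lemma 2(i) and a diagonal extraction, every deterministic sequence of times tending to infinity has a subsequence whose blocks satisfy the hypothesis of Proposition 2, w.p. 1 on $\Omega_b$. Along it, $l(\theta_n)\to c$ and $\operatorname{dist}(\theta_n,\mathcal L)\to0$. This proves both displayed assertions.

Under the last hypothesis $c=\max l$, so $l(\theta_n)\to\max l$. It remains to note that global maximizers belong to $\mathcal L$. ■

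## 5. Convergence to local maxima

To exclude saddle points, DLM assume isolated stationary points and a nonsingular covariance of the sufficient statistic, and apply Brandière and Duflo (1996). Results of this kind (see also Pemantle (1990) and, for weaker noise conditions, Qiu et al. (2026)) rely on a linearly unstable direction. We need none of these three conditions, but we use slower steps.

- **(AN1)** $\Theta$ is open, $l$ is real analytic, and $D$ is $C^2$ on $\Theta^2$. Condition (H1) holds with $\kappa=1$, and $B$ satisfies the exponential moment condition in (TAIL).
- **(AN2)** Each $\theta^\star\in\mathcal L$ is the only maximizer of $F(\cdot|\theta^\star)$, and the Hessian of this function at $\theta^\star$ is negative definite.

Condition (AN2) concerns the complete data problem. The Hessian of $l$ may be singular.

**Theorem 4.** *Assume (AN1), (AN2), and $\gamma_k=(\log k)^{-\alpha}$ for large $k$, with $1<\alpha<8/7$. Then, w.p. 1 on $\Omega_b$, every limit point of $\{\theta_k\}$ is a local maximum of $l$ (not necessarily strict).*

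The main step is the following lemma, proved in Appendix B.

**Lemma 3.** *Under the hypotheses of Theorem 4, let $\Gamma\subset\mathcal L$ be a compact connected set containing a point $\theta^\circ$ that is not a local maximum. Then $\Gamma$ has a neighborhood $\mathcal V$ such that $P(\theta_n\in\mathcal V\text{ for all large }n)=0$.*

**Proof of Theorem 4:** Condition (H2) follows from (AN2), and (SARD) from Sard's theorem. So Theorem 1 applies. By (8) and the uniqueness in (AN2), every limit point of $(\theta_n,\theta_{n+1})$ has the form $(\theta^\star,\theta^\star)$. Thus $\theta_{n+1}-\theta_n\to0$, and the limit set is a compact connected subset of $\mathcal L$, w.p. 1 on $\Omega_b$.

Consider the finite unions $O$ of rational open balls such that $P(\theta_n\in O\text{ for all large }n)=0$. There are countably many, so w.p. 1 the iterates settle in none of them. If the limit set contained a point that is not a local maximum, Lemma 3 would place the limit set inside one of these sets $O$. The iterates would then settle in $O$. ■

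## 6. Extensions and discussion

### 6.1. Markov chain simulation

Suppose now that $Z_0$ is fixed and that, given $\mathcal F_{k-1}$, the variable $Z_k$ is drawn from a kernel $\Pi_{\theta_{k-1}}(Z_{k-1},\cdot)$. We use drift and ergodicity conditions like those of Andrieu et al. (2005), and a truncated form of the usual Poisson equation argument.

- **(MC)** For each compact $K$ there are a finite function $V\ge B$ and constants $\lambda\in(0,1)$, $C$ such that, for $\theta\in K$, $n\ge1$ and $|\varphi|\le V$,
$$\Pi_\theta V^2\le\lambda^2V^2+C,\qquad |\Pi_\theta^n\varphi-E_\theta\varphi|\le C\lambda^nV.$$
Moreover, $\theta\mapsto\Pi_\theta$ is continuous on $K$ in the operator norm associated with $\|\varphi\|_V=\sup|\varphi|/V$.

**Theorem 5.** *Assume (H1), (H2), (SARD) and (MC), with nonincreasing square summable steps. Then the conclusion of Theorem 1 holds w.p. 1 on $\Omega_b\cap\{\theta_k-\theta_{k-1}\to0\}$.*

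**Proof of Theorem 5:** By Section 3, it suffices to prove $\Delta_n(K)\to0$ on $\Omega_K\cap\{\theta_k-\theta_{k-1}\to0\}$, for each $K$.

Write $A_n[\chi]=\sum_{j\le n}w_{n,j}\chi_j$. By Kronecker's lemma, $A_n[\chi]\to0$ whenever $\sum\gamma_j\chi_j$ converges. The series converges w.p. 1 in two cases: when the $\chi_j$ are martingale increments bounded in $L^2$, and, by summation by parts, when $\chi_j=U_{j-1}-U_j$ with $U_j$ bounded in $L^2$.

Let $I_j=\mathbb I(\theta_0,\dots,\theta_{j-1}\in K)$ and $U_j=I_jV(Z_j)$. By (MC), $U_j$ is bounded in $L^2$, and
$$(1-\lambda)U_j\le\bigl(U_j-E[U_j|\mathcal F_{j-1}]\bigr)+\lambda(U_{j-1}-U_j)+C.$$
Hence $\limsup A_n[U]\le C$ w.p. 1.

Fix $\theta\in K$ and $N\ge1$. For $t\in K$ put
$$\varphi_t=\log\frac{p(\cdot;\theta)}{p(\cdot;t)}+D(t,\theta),\qquad u_t=\sum_{i=0}^{N-1}\Pi_t^i\varphi_t,\qquad v_t=\Pi_tu_t.$$
These functions depend continuously on $t$ for $\|\cdot\|_V$, and $E_t\varphi_t=0$. We have
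$$\begin{aligned}\varphi_{\theta_{j-1}}(Z_j)={}&[u_{\theta_{j-1}}(Z_j)-v_{\theta_{j-1}}(Z_{j-1})]+[v_{\theta_{j-1}}(Z_{j-1})-v_{\theta_j}(Z_j)]\\&+(v_{\theta_j}-v_{\theta_{j-1}})(Z_j)+\Pi^N_{\theta_{j-1}}\varphi_{\theta_{j-1}}(Z_j).\end{aligned}$$
The first bracket, multiplied by $I_j$, is a martingale increment bounded in $L^2$. On $\Omega_K$, the second is a difference of consecutive terms of the $L^2$-bounded sequence $I_{j+1}v_{\theta_j}(Z_j)$. On the event considered, the last two terms are at most $(o(1)+C\lambda^N)U_j$ in absolute value.

Letting $N\to\infty$ gives $G_n(\theta)-\bar G_n(\theta)\to0$. This holds simultaneously on a countable dense subset of $K$. Apart from a vanishing initial term, $G_n-\bar G_n$ has Hölder constant at most $A_n[U]+b$. The convergence is therefore uniform. ■

The condition $\theta_k-\theta_{k-1}\to0$ is automatic on $\Omega_b$ if $\Theta$ is convex and $\hat Q_0$ and the functions $\log f(z;\cdot)$ are strongly concave with a common modulus. Indeed,
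$$|\theta_k-\theta_{k-1}|^2\le C\bigl(\hat Q_k(\theta_k)-\hat Q_k(\theta_{k-1})\bigr)\le C\gamma_kV(Z_k),$$
and $\sum\gamma_k^2EU_k^2<\infty$.

### 6.2. Scope of the results

For noncompact $\Theta$ we have not proved that $P(\Omega_b)=1$. Compactness is required of the parameters only, however. Since Theorems 1 and 3 use no derivatives, they also apply to maximization over a compact feasible set, with $\mathcal L$ and the hypotheses understood relative to that set. Theorem 4 does not cover polynomial steps, and the exponent $8/7$ is not claimed to be optimal.

## Appendix A. Control of the simulation error

**Proof of Lemma 2:** Put
$$I_j=\mathbb I(\theta_{j-1}\in K),\qquad \xi_j(\theta)=I_j\log\frac{p(Z_j;\theta)}{p(Z_j;\theta_{j-1})},\qquad \eta_j=\xi_j-E[\xi_j|\mathcal F_{j-1}].$$
On $\Omega_K$, the functions $G_n-l$ and $G_n-\bar G_n$ solve $g_n=(1-\gamma_n)g_{n-1}+\gamma_n\chi_n$, with $\chi=\xi$ and $\chi=\eta$ respectively.

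For $n\in J_i$, let $\pi_n=\prod_{j=k_{i-1}+1}^n(1-\gamma_j)$ and $a_n=\gamma_n/\pi_n$. Then
$$g_n=\pi_n\Bigl(g_{k_{i-1}}+\sum_{j\in J_i,\,j\le n}a_j\chi_j\Bigr),\qquad a_j\le4\gamma_j,\qquad \sum_{j\in J_i}a_j=\pi_{k_i}^{-1}-1\le3.$$
Define
$$R_i=\max_{n\in J_i}\sup_K\Bigl(\sum_{j\in J_i,\,j\le n}a_j\xi_j\Bigr)^+,\qquad X_i=\max_{n\in J_i}\sup_K\Bigl|\sum_{j\in J_i,\,j\le n}a_j\eta_j\Bigr|.$$
Set $x_i=x_{i-1}/2+R_i$ and $y_i=y_{i-1}/2+X_i$, with $x_0=y_0=0$. On $\Omega_K$,
$$\bar r_i\le2x_i+2^{1-i}\Delta_{k_0},\qquad \bar\Delta_i\le2y_i+2^{1-i}\Delta_{k_0}.\tag{10}$$
Write $\bar\gamma_i=\max_{J_i}\gamma_j$ and $u_i=\bar\gamma_i\log(e/\bar\gamma_i)$. Let $P_i$ and $E_i$ denote conditioning on $\mathcal F_{k_{i-1}}$.

**Proof of (i).** Fix $A>0$ and put
$$b_A=\sup_KE_\theta[B\,\mathbb I(B>A)],\qquad Y_j=a_jI_jB(Z_j)\,\mathbb I(B(Z_j)>A).$$
Define $X_i^A$ like $X_i$, with $\xi_j\mathbb I(B(Z_j)\le A)$ in place of $\xi_j$. By (1),
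$$X_i\le X_i^A+\sum_{j\in J_i}Y_j+3b_A.\tag{11}$$
The centered functions in $X_i^A$ are bounded by $2A$ and have Hölder constant $2A$. Also $\sum_{J_i}a_j^2\le12\bar\gamma_i$. The maximal Azuma–Hoeffding inequality, applied on a finite net of $K$, gives
$$P_i(X_i^A>\varepsilon)\le Ce^{-1/(C\bar\gamma_i)},\qquad C=C(A,\varepsilon).\tag{12}$$
Moreover $X_i^A\le6A$ and $E_i\sum_{J_i}Y_j\le3b_A$. Since $b_A\to0$, there is a deterministic sequence $\varepsilon_i\to0$ with
$$E_iX_i\le\varepsilon_i.\tag{13}$$
Hence $Ey_i\to0$, and (10) gives (i).

**Proof of (ii).** Both cases of (TAIL) imply (9), so $X_i^A\to0$ w.p. 1 by (12). By (10) and (11), it remains to make $\limsup_i\sum_{J_i}Y_j$ arbitrarily small by taking $A$ large. Fix $\varepsilon>0$.

In the exponential case, decrease $\lambda$ and take $A$ so large that $\sup_KE_\theta e^{\lambda B\mathbb I(B>A)}\le e^{\lambda\varepsilon}$. Jensen's inequality, with the exponents $a_j/(4\bar\gamma_i)\le1$, and Markov's inequality give
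$$P\Bigl(\sum_{J_i}Y_j>4\varepsilon\Bigr)\le e^{-\lambda\varepsilon/(4\bar\gamma_i)}.$$
This is summable in $i$.

In the polynomial case, put
$$q'=\min(q,2),\qquad \delta=\frac{\varepsilon(q'-1)}{2q},\qquad t=\frac q\varepsilon\log\frac1{\bar\gamma_i}.$$
Since $P(Y_j>\delta)\le C\gamma_j^q$, w.p. 1 only finitely many $Y_j$ exceed $\delta$. For $y\ge0$ we have $e^y\le1+y+y^{q'}e^y$. Successive conditioning then gives
$$\log E\exp\Bigl(t\sum_{J_i}Y_j\mathbb I(Y_j\le\delta)\Bigr)\le3tb_A+Ct^{q'}e^{t\delta}\bar\gamma_i^{\,q'-1}\le3tb_A+C.$$
The truncated sum thus exceeds $3b_A+\varepsilon$ with probability at most $C\bar\gamma_i^{\,q}$, which is summable. The Borel–Cantelli lemma proves (ii) in both cases.

**Proof of (iii).** For fixed $\theta$ we have $E[e^{\xi_j(\theta)}|\mathcal F_{j-1}]=1$. By Jensen's inequality, the process $\exp(\sum a_j\xi_j(\theta)/(4\bar\gamma_i))$ is a supermartingale within block $i$, started at $1$. The conditional probability that it ever exceeds $e^y$ is at most $e^{-y}$.

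Given $x\ge0$, take a net of $K$ with mesh $h=(\bar\gamma_ie^{-x})^{1/\kappa}$ and $N\le Ch^{-p}$ points. Outside an event of $P_i$-probability $2e^{-x}$, the following two bounds hold:

- on the net, all partial sums $\sum a_j\xi_j$ are at most $4\bar\gamma_i(x+\log N)$;
- $\sum_{J_i}a_jI_jB(Z_j)\le3be^x$, by Markov's inequality.

By (1) they imply $R_i\le4\bar\gamma_i(x+\log N)+3b\bar\gamma_i\le Cu_i(1+x)$. Integrating this tail bound and enlarging the constant, we find $C_0$ such that
$$E_i\exp\{R_i/(C_0u_i)\}\le e.\tag{14}$$
In particular $ER_i\le C_0u_i$. Under (FAST), $u_{i+1}\le2\sum_{J_i}\gamma_j^2\log(e/\gamma_j)$. So $\sum R_i<\infty$ w.p. 1, and (10) gives (iii).

**Proof of (iv).** By (14) and (SLOW), $R_i\to0$ w.p. 1. Hence $x_i\to0$ and $\bar r_i\to0$.

Fix $\varepsilon,\rho>0$. Call an interval $\mathcal I=\{m,\dots,m+T-1\}$ *bad* if $\sum_{\mathcal I}R_i>\varepsilon$ and the number $N_{\mathcal I}$ of indices $i\in\mathcal I$ with $y_i>\rho$ exceeds $T/2$. We show that w.p. 1 no bad interval starts arbitrarily late.

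Let $\psi_i=\log(1+y_i/\rho)$. Since $\log(4/3)>1/4$,
$$\psi_{i+1}\le\psi_i-\tfrac14\mathbb I(y_i>\rho)+\log(1+X_{i+1}/\rho).$$
Sum over $\mathcal I$, exponentiate and use (13). For large $m$ and all $T$,
$$Ee^{N_{\mathcal I}/4}\le(1+Ey_m/\rho)\prod_{i=m+1}^{m+T}(1+\varepsilon_i/\rho)\le2e^{T/16}.$$
Hence $P(N_{\mathcal I}>T/2)\le2e^{-T/16}$. With $u_{\mathcal I}=\max_{\mathcal I}u_i$, inequality (14) gives
$$P\Bigl(\sum_{\mathcal I}R_i>\varepsilon\Bigr)\le\exp\{T-\varepsilon/(C_0u_{\mathcal I})\}.$$
The geometric mean of these two bounds, with weights $33/34$ and $1/34$, yields
$$P(\mathcal I\text{ is bad})\le2\exp\{-T/32-\varepsilon/(34C_0u_{\mathcal I})\}.$$
Each index lies in at most $T$ intervals of length $T$. By (SLOW), the right side is therefore summable over all intervals, and the Borel–Cantelli lemma gives the claim.

Take $\rho=\delta/4$. For large $i$, $y_i\le\rho$ implies $\bar\Delta_i\le\delta$. An interval starting late enough therefore falls into one of two cases.

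- At least half its indices satisfy $\bar\Delta_i\le\delta$. The sum in (6) is then nonpositive, because $\bar r_i\to0$.
- We have $\sum_{\mathcal I}R_i\le\varepsilon$. Then $\sum_{\mathcal I}x_i\le x_{m-1}+2\varepsilon$, and by (10) the sum in (6) is at most $16\varepsilon+o(1)$.

Let $\varepsilon\to0$ along a sequence. This proves (6) for all rational $\delta$, and monotonicity extends it to all $\delta>0$. ■

## Appendix B. Escape from degenerate stationary points

We use two facts of analytic geometry (Łojasiewicz (1965); Bierstone and Milman (1988), Sections 2 and 6).

- Near any point $x$, a real analytic function $l$ satisfies $|l-l(x)|^\rho\le C|\nabla l|$ for some $\rho\in(0,1)$.
- A compact semianalytic set has finitely many connected components. Any two points of a component can be joined within it by a path whose length is bounded independently of the points.

**Proof of Lemma 3:** As in large deviation lower bounds, we modify the simulation law so as to force an escape, and then bound the relative entropy of the modification.

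**Step 1: the neighborhood.** By (SARD), $l$ takes a single value $c$ on $\Gamma$. There are $\lambda>0$, $\rho\in(0,1)$ and a finite union $U\subset\Theta$ of closed balls, with $\Gamma\subset\operatorname{int}U$, such that for $\theta,\vartheta\in U$,
$$F(\theta|\vartheta)\le l(\vartheta)+C|\nabla l(\vartheta)|^2-\lambda|\theta-\vartheta|^2,\tag{15}$$
$$|l(\theta)-c|\le|l(\theta)-c|^\rho\le|\nabla l(\theta)|.\tag{16}$$

For nearby $\theta$ and $\vartheta$, (15) follows from Taylor's formula and (AN2), since $F(\cdot|\vartheta)$ has gradient $\nabla l(\vartheta)$ at $\vartheta$. For the other pairs, $F(\theta|\vartheta)-l(\vartheta)$ is uniformly negative near $\Gamma^2$, by uniqueness of the maximizer. Inequality (16) follows from the first fact above and compactness, after increasing $\rho$ and shrinking $U$.

Let $\mathcal C$ be the component of $\{\theta\in U:\nabla l(\theta)=0\}$ that contains $\Gamma$. By (16), $l=c$ on $\mathcal C$. Choose $\delta_0>0$ such that the closed $3\delta_0$-neighborhood of $\Gamma$ lies in $U$ and meets no other component. Let $\mathcal V$ be the $\delta_0$-neighborhood of $\Gamma$.

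Since $\alpha<8/7$, we can choose $\beta>1-1/\alpha$ and $\beta'$ with $4\beta<\beta'<1/2$. For large $k$, put
$$\gamma=\gamma_k,\qquad v=\gamma^\beta,\qquad \zeta=\gamma^{\beta'}=o(v^4),\qquad N=\lfloor\gamma^{-2}\rfloor.$$
Then $\gamma/2\le\gamma_n\le\gamma$ for $k\le n\le k+N$. Constants below do not depend on $k$.

**Step 2: an exit path.** Let $\theta\in\mathcal V$ satisfy $|\nabla l(\theta)|^2\le C\zeta$. We construct a path in $U$, starting at $\theta$ and of bounded length, along which
$$l\ge c-C\sqrt\zeta,\qquad|\nabla l|\le v.$$
Its endpoint $\vartheta^\infty$ will lie within $2\delta_0$ of $\Gamma$ and satisfy $|\nabla l(\vartheta^\infty)|=v$.

By (16), $|l(\theta)-c|\le C\sqrt\zeta$. Also by (16), an arc of the gradient flow in $U$ that avoids level $c$ has length at most the variation of $|l-c|^{1-\rho}/(1-\rho)$ along it.

If $l(\theta)<c$, follow the ascending flow up to level $c$, which may be reached only in the limit. This arc has length $o(1)$. If the current point is now critical, it belongs to $\mathcal C$; in that case, move within $\mathcal C$ to $\theta^\circ$.

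We are now either above level $c$, or at a point of level $c$ that is not a local maximum. In the latter case, an arbitrarily short segment leads above level $c$. From there the flow reaches level $c+v$ within length $o(1)$. At that level $|\nabla l|\ge v$, by (16).

Cut the path at its first point with $|\nabla l|=v$. This point is not in $\mathcal C$, so it lies on one of the short pieces, within $2\delta_0$ of $\Gamma$. To make the choice measurable in $\theta$, fix paths for a finite $\zeta$-net of admissible starting points, and join $\theta$ to the net by a segment.

**Step 3: a controlled algorithm.** Condition on $\mathcal F_k$, and suppose that $\theta_k\in\mathcal V$ and $\sup_U|G_k|\le1/\gamma$. Under a new law $\tilde P$, draw $Z_{n+1}$ from $p(\cdot;\vartheta_n)$ for $n\ge k$, where the adapted control $\vartheta_n$ is specified below. The recursions for $\hat Q_n$ and $\theta_n$ are unchanged. We call an iteration *free* if $\vartheta_n=\theta_n$, and we measure *durations* by sums of step sizes.

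Reset $\nu_k=\delta_{\theta_k}$. For $n>k$, use $\vartheta_{n-1}$ in place of $\theta_{n-1}$ in (3), and define $\bar G_n,M_n,s_n,d_n$ accordingly. The point $\theta_n$ still maximizes $G_n$, and $M_{n+1}-M_n\ge\gamma_{n+1}s_n$ at free iterations.

Define recursively
$$W_n(\theta)=\sum_{j=k+1}^nw_{n,j}\,\mathbb I(j\le\tau)\Bigl[\log\frac{f(Z_j;\theta)}{p(Z_j;\vartheta_{j-1})}-F(\theta|\vartheta_{j-1})\Bigr],$$
where $\tau$ is the first $n\ge k$ such that $\theta_n\notin\mathcal V$ or $\sup_U|W_n|>\zeta/2$. From $\tau$ on, all iterations are free. The rest of this step concerns times $n<\tau$.

*(a) Forgetting the initial state.* Run freely for a duration $1/\zeta$. The initial error is multiplied by at most $e^{-1/\zeta}$. From then on,
$$\sup_U|G_n-\bar G_n|\le\zeta.$$
In particular $|M_n|\le C$ and $0\le d_n\le s_n+\zeta$.

A nonnegative function $\varphi$ on a ball of radius $\delta_0$, with bounded gradient and Hessian, satisfies $|\nabla\varphi|^2\le C\varphi$ at the center. Following Mairal (2013), apply this at $\theta_n$ to the gap $l-\bar G_n$. Apply it also to $M_n+\zeta-\bar G_n$. The values at $\theta_n$ are $d_n$ and at most $2\zeta$, so $|\nabla l(\theta_n)|^2\le C(d_n+\zeta)$.

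By (16), $|M_n-c|\le|\nabla l(\theta_n)|+|s_n|$. Also $s_n^2\le C|s_n|\le C(s_n+2\zeta)$. Altogether,
$$d_n+|\nabla l(\theta_n)|^2+(M_n-c)^2\le C(s_n+2\zeta).\tag{17}$$

*(b) Reaching a small gradient.* Continue freely until the first time $\sigma$ with $s_\sigma\le\zeta$. Since $M_n$ is bounded, this takes a duration at most $C/\zeta$. By (17), $d_\sigma+|\nabla l(\theta_\sigma)|^2\le C\zeta$.

*(c) Steering.* Starting from $\vartheta_\sigma=\theta_\sigma$, move $\vartheta_n$ along the path of Step 2, by an arc length $v\gamma_{n+1}$ per iteration. Then hold it at $\vartheta^\infty$ for a duration $1/v$. This phase has at most $C/(v\gamma)$ iterations. We show that $\theta_n$ stays close to $\vartheta_n$ throughout.

Let $H(\vartheta',\vartheta)$ be the $L^2(\mu)$ distance between the square roots of the two posteriors. On $U^2$ we have $H^2\le D\le C|\vartheta'-\vartheta|^2$. The quantity $h_n=\int H(\vartheta',\vartheta_n)\,\nu_n(d\vartheta')$ satisfies
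$$h_\sigma\le\sqrt{d_\sigma},\qquad h_{n+1}\le(1-\gamma_{n+1})h_n+Cv\gamma_{n+1}.$$
Hence $h_n\le Cv$. By (H1) with $\kappa=1$ and the Cauchy–Schwarz inequality,
$$\Bigl|(E_{\vartheta'}-E_\vartheta)\log\frac{f(Z;\theta)}{f(Z;\vartheta)}\Bigr|\le C\,H(\vartheta',\vartheta)\,|\theta-\vartheta|\quad(\theta,\vartheta,\vartheta'\in U).$$
Integrate against $\nu_n$, and use (15) and the maximality of $\theta_n$:
$$-2\zeta\le\bar G_n(\theta_n)-\bar G_n(\vartheta_n)\le Cv^2-\lambda|\theta_n-\vartheta_n|^2+Cv|\theta_n-\vartheta_n|.$$
Therefore $|\theta_n-\vartheta_n|\le Cv$, and
$$D(\vartheta_n,\theta_n)\le Cv^2.\tag{18}$$

At the end of the phase, $\bar G_n$ is within $Ce^{-1/v}\le\zeta$ of $F(\cdot|\vartheta^\infty)$ on $U$. The gradient of the latter function at $\vartheta^\infty$ has norm $v$. Since $\sqrt\zeta=o(v^2)$, there is a constant $c_0>0$ such that
$$M_n\ge l(\vartheta^\infty)+v^2/C-2\zeta\ge c+c_0v^2.$$

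*(d) Free ascent.* Run freely again. As long as $M_n\ge c+c_0v^2$, inequality (17) and $\zeta=o(v^4)$ give $s_n\ge\zeta$. So $M_n$ keeps increasing, at rate at least $\zeta$. It is bounded before $\tau$, hence $\tau$ occurs within a further duration $C/\zeta$.

The four phases use at most $C/(\zeta\gamma)\le N$ iterations. Thus $\tau\le k+N$ on every trajectory.

**Step 4: the probability of escape.** Under $\tilde P$, the brackets in $W_n(\theta)$ are conditionally centered and have uniformly bounded exponential moments. Since $w_{n,j}\le\gamma$ and $\sum_jw_{n,j}^2\le\gamma$,
$$\tilde E\exp\{\pm\gamma^{-1/2}W_n(\theta)\}\le C.$$
Take a $\gamma^4$-net of $U$. The probability that $|W_n|>\zeta/4$ at some point of the net, for some $n\le k+N$, is at most
$$C\gamma^{-2-4p}\exp(-\zeta\gamma^{-1/2}/4)=o(1).$$
All the $W_n$ have Lipschitz constant at most $\gamma\sum_{j=k+1}^\tau(B(Z_j)+b)$, whose mean is at most $C/\gamma$. By Markov's inequality, the probability that passing from the net to $U$ adds more than $\zeta/4$ is $o(1)$. So, for large $k$, the event
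$$\mathcal E_k=\{\theta_n\notin\mathcal V\text{ for some }k\le n\le k+N\}$$
has $\tilde P$-probability at least $1/2$.

The density of $\tilde P$ with respect to $P(\cdot|\mathcal F_k)$ is $\prod_{j=k+1}^{k+N}p(Z_j;\vartheta_{j-1})/p(Z_j;\theta_{j-1})$. Only phase (c) contributes to the relative entropy $\mathcal H$. By (18),
$$\mathcal H=\tilde E\sum_nD(\vartheta_n,\theta_n)\le Cv/\gamma.$$
The entropy inequality $\tilde P(\mathcal E_k)\log(1/P(\mathcal E_k|\mathcal F_k))\le\mathcal H+\log2$ now gives
$$P(\mathcal E_k|\mathcal F_k)\ge\exp\{-C(\log k)^{\alpha(1-\beta)}\}\quad\text{on }\{\sup_U|G_k|\le1/\gamma_k\}.\tag{19}$$
This bound is trivially true when $\theta_k\notin\mathcal V$.

Return to the original algorithm and take $k=m^2$. For large $m$, the event $\mathcal E_{m^2}$ belongs to $\mathcal F_{(m+1)^2}$. The bound in (19) exceeds $1/m$, because $\alpha(1-\beta)<1$.

The event that $\theta_n\in\mathcal V$ for all large $n$ is contained in $\Omega_b$. On it, $\sup_U|G_k|$ is bounded w.p. 1, by Lemma 2(ii). By the conditional Borel–Cantelli lemma, $\mathcal E_{m^2}$ then occurs infinitely often w.p. 1 on this event. The event therefore has probability zero. ■

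## References

[1] S. Allassonnière, E. Kuhn and A. Trouvé. Construction of Bayesian deformable models via a stochastic approximation algorithm: a convergence study. *Bernoulli*, 16:641–678, 2010.

[2] C. Andrieu, E. Moulines and P. Priouret. Stability of stochastic approximation under verifiable conditions. *SIAM J. Control Optim.*, 44:283–312, 2005.

[3] C. Baey, M. Delattre, E. Kuhn, J.-B. Leger and S. Lemler. Efficient preconditioned stochastic gradient descent for estimation in latent variable models. arXiv:2306.12841, 2023.

[4] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1–68. Springer, 1999.

[5] E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67:5–42, 1988.

[6] O. Brandière and M. Duflo. Les algorithmes stochastiques contournent-ils les pièges ? *Ann. Inst. H. Poincaré*, 32:395–427, 1996.

[7] V. Debavelaere and S. Allassonnière. On the curved exponential family in the Stochastic Approximation Expectation Maximization algorithm. *ESAIM Probab. Stat.*, 25:408–432, 2021.

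[8] B. Delyon, M. Lavielle and E. Moulines. Convergence of a stochastic approximation version of the EM algorithm. *Ann. Statist.*, 27:94–128, 1999.

[9] A. Dempster, N. Laird and D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *J. R. Statist. Soc. B*, 39:1–38, 1977.

[10] A. Dieuleveut, G. Fort, E. Moulines and H.-T. Wai. Stochastic approximation beyond gradient for signal processing and machine learning. arXiv:2302.11147, 2023.

[11] S. Gruffaz, K. Kim, A. Durmus and J. Gardner. Stochastic approximation with biased MCMC for expectation maximization. *AISTATS*, PMLR 238, 2024.

[12] E. Kuhn and M. Lavielle. Coupling a stochastic approximation version of EM with an MCMC procedure. *ESAIM Probab. Stat.*, 8:115–131, 2004.

[13] E. Kuhn and M. Lavielle. Maximum likelihood estimation in nonlinear mixed effects models. *Comput. Statist. Data Anal.*, 49:1020–1038, 2005.

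[14] H. Kushner and G. Yin. *Stochastic Approximation Algorithms and Applications.* Springer, 1997.

[15] S. Łojasiewicz. *Ensembles semi-analytiques.* IHÉS lecture notes, 1965.

[16] J. Mairal. Stochastic majorization-minimization algorithms for large-scale optimization. arXiv:1306.4650, 2013.

[17] R. Neal and G. Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, 355–368. Kluwer, 1998.

[18] H. H. Nguyen, Q. Nguyen, A. D. Nguyen and S. T. Maguluri. Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size. arXiv:2602.10580, 2026.

[19] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 18:698–712, 1990.

[20] J. Qiu, B. Ma, A. Milzarek and J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework. arXiv:2608.03001, 2026.

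[21] W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*, 23:339–362, 1995.

[22] C. F. J. Wu. On the convergence properties of the EM algorithm. *Ann. Statist.*, 11:95–103, 1983.
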